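# Selecting Features via Submodular Regularizers That Turn Negative

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $k$ features under a submodular regularizer that may take negative values. Das, Dasgupta, and Kumar handle such regularizers by adding a constant that makes them non-negative on all sets of at most $3k$ features. We ask how far non-negativity really has to extend. For a submodular function that is non-negative only on sets of size at most $h\le 2k$, we show that the best approximation ratio achievable with polynomially many value queries is asymptotically $4^{-4/3}\,h/k\approx 0.1575\,h/k$. It is attained by stopping the random greedy algorithm early. In particular, $4^{-4/3}$ is the optimal shift-invariant approximation ratio for maximizing an arbitrary real-valued submodular function under a cardinality constraint. We extend the algorithm and the matching lower bound to objectives that also contain an approximately submodular term, such as $R^2$.

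## 1 Introduction

Regularizers that reward diversity are often penalties. The log-determinant of a correlation matrix is never positive, and neither is the negated variance of its eigenvalues. Both are submodular functions of the selected features. However, the standard approximation guarantees for submodular maximization require a non-negative objective.

Das, Dasgupta, and Kumar [5], who proposed spectral regularizers for feature selection, resolve this by adding constants. They add $3k\log_2(1/\delta)$ to the smoothed entropy and $9k^2$ to the spectral variance regularizer. Two footnotes explain the choice: their analysis evaluates the regularizer on a union of three feasible sets, so it needs non-negativity up to size $3k$. We call this size the *horizon*.

An added constant does not change which subsets are good, but it does change what a multiplicative guarantee says. For the spectral variance regularizer with weight $\nu$, the empty set has value $9\nu k^2$ and the optimum is at most $1+9\nu k^2$. Once $\nu\ge 1/(100k^2)$, the empty set already meets the guarantee of [5, Theorem 16]. A shorter horizon needs a smaller constant, and it is not clear why sets that can never be selected should matter at all. In this paper we show that they do matter, and we determine exactly how much for every horizon up to $2k$.

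We obtain three results.

(i) At any horizon $h\le 2k$, the optimal ratio in the value oracle model is $4^{-4/3}h/k$, in the limit $k\to\infty$ with $h/k$ fixed (Corollaries 6 and 10). The impossibility part holds at every horizon. Thus the familiar ratio $1/e$ is unattainable when $h\le 2.33k$.

(ii) For the same horizons, we determine the optimal guarantee when the objective also has a monotone, approximately submodular term and the regularizer may fall to $-\Delta$ within the horizon (Theorems 5 and 9).

(iii) We derive guarantees for the spectral regularizers of [5] with no added constant (Section 6).

## 2 Related work

For submodular functions that are non-negative on all sets, Feige et al. [7] studied unconstrained maximization. Gupta et al. [9] gave the combination of greedy and unconstrained maximization on which [5] builds. Under a cardinality constraint, the random greedy algorithm of Buchbinder et al. [3] achieves $1/e$. The best bounds known to us are $0.401$ for algorithms [2] and $0.478$ for hardness [13, 14].

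The analysis of random greedy needs only horizon $3k$ (see Proposition 11). Running it with budget $h/3$ therefore gives a ratio of about $0.123\,h/k$ for $h\le 3k$. So the existence of some constant follows from earlier work. We know of no earlier optimal constant, and of no lower bound that depends on the horizon.

Objectives with negative values have been treated under other assumptions. Nemhauser et al. [12] bound the marginal values from below. Another line of work takes the objective to be a non-negative function plus a known linear function [15, 8, 10, 1, 14]. Chen and Kuhnle [4] give guarantees in terms of a curvature parameter. We assume only a lower bound on the values of small sets. Measuring a solution against both the best and the worst feasible value is a classical way to make a ratio invariant under shifts [17], and it corresponds to $h=k$.

We borrow several techniques. Our algorithm combines random greedy [3] with time-varying weights, an idea of Feldman [8] and Harshaw et al. [10]. Our lower bound hides a random optimal set, as in Nemhauser and Wolsey [11] and Vondrák [16]. The optimality of $1-e^{-\gamma}$ for the approximately submodular term alone is due to [10]. The new ingredients are a comparison with a shrinking random part of the optimum, and a hard function on which this comparison is tight.

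## 3 Preliminaries

Let $U$ be a set of $n$ features. For a set function $f$, we write $f(u\mid S)=f(S\cup\{u\})-f(S)$, which is zero if $u\in S$. We write $z_+=\max(z,0)$.

**Definition 1 (Regularized selection)** *We are given $k$, a number $\gamma\in(0,1]$, and value oracles for $r,f:2^U\to\mathbb R$ with $r(\emptyset)=f(\emptyset)=0$. The function $f$ is submodular. The function $r$ is monotone and has submodularity ratio at least $\gamma$, that is,*
$$\sum_{u\in T}r(u\mid S)\ge\gamma\,\bigl(r(S\cup T)-r(S)\bigr)\qquad\text{whenever }|S|,|T|\le k.$$
*The goal is to maximize $g(S)=r(S)+f(S)$ subject to $|S|\le k$.*

In diverse feature selection, $r$ is the squared multiple correlation $R_Z^2$ with a target $Z$, and $f$ is the weighted regularizer. One may then take $\gamma$ to be the least eigenvalue of any principal submatrix of order at most $2k$ of the correlation matrix $C$, provided this is positive [6].

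**Definition 2 (Horizon and depth)** *The function $f$ has depth at most $\Delta$ at horizon $h$ if $f(S)\ge-\Delta$ for all $|S|\le h$. We write $\theta=h/k$.*

Our bounds are expressed through the polynomial
$$\beta(\tau)=\frac{(1-\tau)-(1-\tau)^4}{3},\qquad 0\le\tau\le1 .$$
It satisfies $|\beta'|\le1$ and $|\beta''|\le4$. Its maximum is $4^{-4/3}$, attained at $\tau^*=1-4^{-1/3}\approx0.37$. Define
$$V(R,F,\Delta)=\max_{0\le\tau\le\min(1,1/\theta)}\Bigl\{(1-e^{-\gamma\theta\tau})R+\beta(\tau)(\theta F+\Delta)-\tau\Delta\Bigr\}.\tag{1}$$

Suppose that $\theta\le2$ and $\theta F+\Delta\ge0$. We will show that $V$ is asymptotically the best value that can be guaranteed when some feasible set $O$ has $r(O)=R$ and $f(O)=F$. The condition $\theta F+\Delta\ge0$ is automatic if $h=k$ or $F\ge0$.

We use the following standard fact repeatedly.

**Lemma 3** *Let $f$ be submodular, let $A$ be any set, and let $M^{(j)}$ be a uniformly random $j$-subset of a $k$-set $M$. Then $j\mapsto\mathbb E f(A\cup M^{(j)})$ is concave on $\{0,\dots,k\}$.*

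**Proof.** Order $M$ at random as $u_1,\dots,u_k$ and let $M^{(j)}$ consist of the first $j$ elements. By submodularity, $f(u_{j+1}\mid A\cup M^{(j)})\le f(u_{j+1}\mid A\cup M^{(j-1)})$; both sides vanish if $u_{j+1}\in A$. The right side has the same distribution as $f(u_j\mid A\cup M^{(j-1)})$. ∎

## 4 Algorithms

In this section we fix integers $4\le h\le2k$ and $0\le t\le\min(k,h-1)$, and we set $\tau=t/h$. The algorithm takes $t$ steps.

After $i$ steps, there is room for $m=h-i$ more elements within the horizon. The analysis gives half of this room to a random part of the optimal set, which certifies that progress is possible. It gives the other half to the current candidates, which limits the harm that one random candidate can do.

For $m=h-i\ge2$, put
$$p=\lceil m/2\rceil,\qquad q=\lfloor m/2\rfloor,\qquad c_m=\Bigl(1-\frac1p\Bigr)\Bigl(1-\frac1q\Bigr)=1-\frac{m-1}{pq}.$$
Starting from $A_t=1$ and $B_t=0$, define for $i=t-1,\dots,0$
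$$A_i=\Bigl(1-\frac1m\Bigr)A_{i+1},\qquad B_i=\frac{A_{i+1}}m+c_mB_{i+1},$$
$$w_i=A_{i+1}-\frac{q-1}{p}B_{i+1},\qquad \alpha_i=\Bigl(1-\frac\gamma k\Bigr)^{t-1-i}.$$

The stopped random greedy (SRG) algorithm is as follows.

1: Add to $U$ a set of $k$ dummy elements, on which neither $r$ nor $f$ depends. Set $S_0\leftarrow\emptyset$.

2: For $i=0,\dots,t-1$, let $M_i$ consist of $k$ elements $u$ with the largest scores $\alpha_i\,r(u\mid S_i)+w_i\,f(u\mid S_i)$. Choose $u\in M_i$ uniformly at random and set $S_{i+1}\leftarrow S_i\cup\{u\}$.

3: Output $S_t$ without its dummy elements.

SRG makes $O(nt)$ queries, all on feasible sets, and does not need to know $\Delta$. We first bound its coefficients.

**Lemma 4** *We have $0\le B_i\le A_i$, $w_i>0$, and $A_0=1-\tau$. Moreover, with $v_m=\binom m4/\binom h4$,*
$$\beta(\tau)\le\frac{1-\tau-v_{h-t}}3\le B_0\le\Bigl(\frac h{h-1}\Bigr)^2\beta(\tau).$$

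**Proof.** Since $m(m-1)/4\le pq\le m^2/4$ and $c_m\ge0$, we have
$$(1-4/m)_+\le c_m\le(1-2/m)^2\le1-2/m.$$
The recursion gives $A_i=(h-t)/(h-i)>0$. If $0\le B_{i+1}\le A_{i+1}$, then $0\le B_i\le(1-1/m)A_{i+1}=A_i$. As $(q-1)/p<1$, it follows that $w_i>0$.

Unrolling the recursion for $B_i$ gives
$$B_0=(h-t)\sum_{m=h-t+1}^h\frac{\pi_m}{m(m-1)},\qquad \pi_m=\prod_{j=m+1}^hc_j,$$
and the bounds on $c_j$ give
$$v_m\le\pi_m\le\Bigl(\frac{m(m-1)}{h(h-1)}\Bigr)^2 .$$
For the lower bounds, the identity $v_{m-1}=(1-4/m)v_m$ implies
$$\frac{v_m}{m(m-1)}=\frac13\Bigl(\frac{v_m}m-\frac{v_{m-1}}{m-1}\Bigr).$$
We sum this over $m$ and use $v_{h-t}\le(1-\tau)^4$. For the upper bound, we sum $m(m-1)\le(m^3-(m-1)^3)/3$. ∎

**Theorem 5** *Suppose $f$ has depth at most $\Delta$ at horizon $h$, where $4\le h\le2k$. For every set $O$ with $|O|\le k$, the SRG algorithm satisfies*
$$\mathbb E\,g(S_t)\ge\Bigl(1-\bigl(1-\tfrac\gamma k\bigr)^t\Bigr)r(O)+B_0\bigl(\theta f(O)+\Delta\bigr)-\tau\Delta.\tag{2}$$
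*Consequently, write $R=r(O)$ and $F=f(O)$, and suppose $\theta F+\Delta\ge0$. Running SRG for every $t$ and keeping the best set gives expected value at least*
$$V(R,F,\Delta)-(\theta R+\theta F+2\Delta)/h.$$

**Proof.** Pad $O$ with dummies to size $k$. Let $\hat f=f+\Delta$, which is non-negative on sets of size at most $h$. Let $O^{(j)}$ be a uniformly random $j$-subset of $O$, independent of the algorithm, and put
$$P_i(j)=\mathbb E\,\hat f(S_i\cup O^{(j)}).$$
By Lemma 3, $P_i$ is concave. For $0\le i\le t$, with $m=h-i$ and $p=\lceil m/2\rceil$, define
$$G_i=P_i(0),\qquad d_i=\frac{P_i(p)-G_i}{p},\qquad T_i=G_i+m\,d_i.$$
These are well defined because $h\le2k$ ensures $p\le k$. For $i<t$, let $\xi_i=G_{i+1}-G_i-d_i$. By definition,
$$G_{i+1}=\Bigl(1-\frac1m\Bigr)G_i+\frac{T_i}m+\xi_i.\tag{3}$$

*The harm done by one step.* Condition on $S_i$, $M_i$, and $O^{(p)}$, and let $A=S_i\cup O^{(p)}$. The function $j\mapsto\mathbb E\hat f(A\cup M_i^{(j)})$ is concave. It is non-negative at $j=q$, because $|A|+q\le i+p+q=h$. So its value at $j=1$ is at least $(1-1/q)\hat f(A)$. Taking expectations,
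$$P_{i+1}(p)\ge(1-1/q)\,P_i(p).\tag{4}$$

The slope $d_{i+1}$ is measured over $\lceil(m-1)/2\rceil\le p$ elements. Concavity of $P_{i+1}$ and (4) therefore give
$$d_{i+1}\ge\frac{P_{i+1}(p)-G_{i+1}}p\ge\frac{(1-1/q)(G_i+pd_i)-G_i-d_i-\xi_i}{p}=d_i-\frac{T_i}{pq}-\frac{\xi_i}p.$$
Substituting this in $T_{i+1}=G_{i+1}+(m-1)d_{i+1}$, we obtain
$$T_{i+1}\ge c_mT_i-\frac{q-1}p\,\xi_i.\tag{5}$$

Multiply (3) by $A_{i+1}$, multiply (5) by $B_{i+1}\ge0$, and add:
$$A_{i+1}G_{i+1}+B_{i+1}T_{i+1}\ge A_iG_i+B_iT_i+w_i\xi_i.$$
Initially $G_0=\Delta$. Concavity of $P_0$ gives $d_0\ge f(O)/k$, so $T_0\ge\theta f(O)+\Delta$. Summing over $i$ and subtracting $\Delta$ yields
$$\mathbb E f(S_t)\ge B_0\bigl(\theta f(O)+\Delta\bigr)-\tau\Delta+\sum_{i<t}w_i\xi_i.\tag{6}$$

*The monotone term.* Put $R_i=\mathbb E\,r(S_i)$ and $\zeta_i=R_{i+1}-R_i-\frac\gamma k(r(O)-R_i)$. Solving this recursion gives
$$R_t=\Bigl(1-\bigl(1-\tfrac\gamma k\bigr)^t\Bigr)r(O)+\sum_{i<t}\alpha_i\zeta_i.\tag{7}$$

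*The greedy choice.* By concavity,
$$\frac1k\,\mathbb E\sum_{u\in O}f(u\mid S_i)=P_i(1)-P_i(0)\ge d_i.$$
By the submodularity ratio and monotonicity,
$$\frac1k\,\mathbb E\sum_{u\in O}r(u\mid S_i)\ge\frac\gamma k\bigl(r(O)-R_i\bigr).$$
The average score in $M_i$ is at least the average score in $O$, and both weights are non-negative. Hence $w_i\xi_i+\alpha_i\zeta_i\ge0$. Adding (6) and (7) proves (2).

For the last claim, use $B_0\ge\beta(\tau)$ and $(1-\gamma/k)^t\le e^{-\gamma\theta\tau}$. Every $\tau$ in (1) lies within $1/h$ of a permitted value $t/h$, and the maximand has Lipschitz constant at most $\theta R+\theta F+2\Delta$. ∎

When $r=0$, the positive weights $w_i$ do not affect the choices. SRG is then the random greedy algorithm of [3], stopped after $t$ steps.

**Corollary 6** *Let $\hat f$ be submodular and non-negative on sets of size at most $h$, where $4\le h\le2k$. Random greedy, stopped after $t=\lfloor\tau^*h\rfloor$ steps, satisfies*
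$$\mathbb E\,\hat f(S_t)\ge\Bigl(4^{-4/3}-\frac2{h^2}\Bigr)\frac hk\,\max_{|S|\le k}\hat f(S).$$

**Proof.** Apply (2) with $f=\hat f-\hat f(\emptyset)$, $\Delta=\hat f(\emptyset)$, and $O$ optimal. This gives
$$\mathbb E\hat f(S_t)\ge\theta B_0\hat f(O)+\bigl(A_0+(1-\theta)B_0\bigr)\hat f(\emptyset).$$
The last term is non-negative, since $\theta\le2$ and $B_0\le A_0$. Finally, $B_0\ge\beta(t/h)\ge4^{-4/3}-2/h^2$. ∎

Now let $f$ be any real-valued submodular function, with largest and smallest feasible values $f_{\max}$ and $f_{\min}$. The algorithm uses only marginal values. So for $k\ge4$ we may apply the corollary to $f-f_{\min}$ with $h=k$, which gives
$$\mathbb E f(S_t)-f_{\min}\ge\bigl(4^{-4/3}-2/k^2\bigr)\,(f_{\max}-f_{\min}).\tag{8}$$

## 5 Lower bounds

In this section we show that these guarantees cannot be improved. We first reduce the task to constructing a function of two variables (Lemma 7). We then give the function (Lemma 8) and combine the two (Theorem 9).

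Call $\Psi:[0,\infty)\times[0,1]\to\mathbb R$ a *profile* if it is continuously differentiable and has the following properties:

- $\Psi(0,0)=0$;
- both partial derivatives are non-increasing in both variables;
- $\Psi_x(x,0)=\Psi_y(x,0)$ for all $x$.

Roughly, $ky$ counts the chosen elements of a hidden set, and $kx$ counts the other chosen elements.

**Lemma 7** *Fix $\theta>0$, $\gamma\in(0,1]$, $R\ge0$, $\epsilon>0$, and a profile $\Psi$ with $\Psi\ge-\Delta$ on $\{x+y\le\theta\}$. There is $\eta>0$ such that the following holds for all large $k$ and all $n\ge n_0(k)$. For every randomized algorithm making at most $n^{\eta k}$ queries, there is an instance of depth at most $\Delta$ at horizon $\theta k$ such that:*

*(a) some $k$-set $O$ has $|r(O)-R|\le\epsilon$ and $|f(O)-\Psi(0,1)|\le\epsilon$;*

*(b) the output has expected value at most $\max_{0\le x\le1}\{(1-e^{-\gamma x})R+\Psi(x,0)\}+\epsilon$.*

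*If $R=0$, the instance has $r=0$.*

**Proof.** Let $\eta$ be small, and put $\ell=\lceil\eta k\rceil$ and $K=\lceil k(1+\theta+\gamma^{-1}\ln(1/\eta))\rceil$. Let $H$ bound $|\Psi|$ on $\{x+y\le K/k\}$. For a $k$-set $O$, define
$$y(S)=\frac{(|S\cap O|-\ell)_+}{k},\qquad x(S)=\frac{|S|}k-y(S).$$
Both are non-decreasing in $S$. With $x=x(S)$ and $y=y(S)$, the instance is
$$f_O(S)=\begin{cases}\Psi(x,y),&|S|\le K,\\-H\,3^{|S|},&|S|>K,\end{cases}\qquad r_O(S)=R\,\min\{1-\eta,\ \rho(S)\},$$
where $\rho(S)=1-(1-\gamma/k)^{kx}(1-y)$. The depth bound holds because $x+y=|S|/k$.

*The function $f_O$ is submodular.* In terms of $a=|S\setminus O|/k$ and $c=|S\cap O|/k$, we have $(x,y)=\sigma(a,c)$, where
$$\sigma(a,c)=\bigl(a+\min(c,\ell/k),\ (c-\ell/k)_+\bigr).$$
Since $\Psi_x=\Psi_y$ on the line $y=0$, the gradient of $\Psi\circ\sigma$ is $(\nabla\Psi)\circ\sigma$. The map $\sigma$ is monotone, so this gradient is non-increasing in both variables. Hence $S\mapsto\Psi(x(S),y(S))$ is submodular.

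It remains to check
$$f_O(S\cup\{u,u'\})+f_O(S)\le f_O(S\cup\{u\})+f_O(S\cup\{u'\})$$
for distinct $u,u'\notin S$ when $|S|+2>K$. The left side is then at most $-9H3^{|S|}+H$, and the right side is at least $-6H3^{|S|}$.

*The function $r_O$ is monotone with ratio at least $\gamma$.* Let $D=(1-\gamma/k)^{kx(S)}$. A new element increases $\rho$ by $\gamma D(1-y)/k$ if it raises $x$, and by $D/k$ if it raises $y$. There are two cases.

- If $|S\cap O|<\ell$, every new element has marginal value $\gamma D/k$ at $S$, and at most $D/k$ at any superset of $S$.
- If $|S\cap O|\ge\ell$, no marginal value increases when $S$ grows.

In both cases, adding the elements of $T$ one at a time gives the inequality of Definition 1 for $\rho$. Capping at $1-\eta$ preserves this inequality. Indeed, if one element reaches the cap, its gain already equals the joint gain. Otherwise the individual gains are unchanged, and the joint gain does not increase.

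*The set $O$ is hidden.* If $|S|>K$, then $D\le\eta$ and so $r_O(S)=R(1-\eta)$. Therefore both oracles agree with the oracles defined by $O=\emptyset$, unless $|S|\le K$ and $|S\cap O|>\ell$. For a fixed $S$ and a uniformly random $O$, this exception has probability at most $(Kk/n)^{\ell+1}$.

Fix the algorithm's random bits, run it on the oracles for $O=\emptyset$, and count its output as one more query. With probability at least $1-2(Kk)^{\ell+1}/n$, none of these sets is exceptional. In that case the run on $(r_O,f_O)$ is identical, and its output has value at most
$$R\bigl(1-(1-\gamma/k)^{kx}\bigr)+\Psi(x,0)\qquad\text{for some }x\le1.$$
In the remaining case the value is at most $R+H$. Averaging over the random bits, and taking first $k$ and then $n$ large, gives (b) for some $O$.

Finally, $(x(O),y(O))=(\ell/k,1-\ell/k)$. So (a) holds by continuity when $\eta$ is small and $k$ is large. ∎

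**Lemma 8** *For $x,y\ge0$, write $s=1-x$ and define*
$$\Phi(x,y)=\begin{cases}\frac13\bigl(s-s^4+y(4s^3-1)\bigr),&2y\le s,\\[2pt] \frac13(s-y)(1+16y^3),&s\le2y\le1,\\[2pt] x+y-4xy,&2y\ge1.\end{cases}$$
*Then $\Phi$ has the properties of a profile on the whole quadrant, and $\Phi\ge0$ on $\{x+y\le1\}$. Also, $\Phi(0,y)=y$, while $\Phi(x,0)=\beta(x)$ for $x\le1$ and $\Phi(x,0)\le0$ for $x\ge1$.*

**Proof.** The derivatives are as follows.

| Region | $3\Phi_x$ | $3\Phi_y$ | $\Phi_{xx}$ | $\Phi_{xy}$ | $\Phi_{yy}$ |
|---|---|---|---|---|---|
| $2y\le s$ | $4s^3-12ys^2-1$ | $4s^3-1$ | $-4s(s-2y)$ | $-4s^2$ | $0$ |
| $s\le2y\le1$ | $-16y^3-1$ | $48sy^2-64y^3-1$ | $0$ | $-16y^2$ | $-32y(2y-s)$ |
| $2y\ge1$ | $3-12y$ | $3-12x$ | $0$ | $-4$ | $0$ |

On the line $s=2y$, both adjacent formulas give
$$3(\Phi,\Phi_x,\Phi_y)=(y+16y^4,\ -16y^3-1,\ 32y^3-1).$$
On the line $y=1/2$, both give $(\Phi,\Phi_x,\Phi_y)=(1/2-x,\ -1,\ 1-4x)$. So $\Phi$ is continuously differentiable. All second derivatives in the table are non-positive on their regions, and $\Phi_x=\Phi_y$ when $y=0$.

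Now suppose $x+y\le1$. In the second region, $\Phi\ge0$ because $s\ge y$. In the third, $x+y\ge(x+y)^2\ge4xy$. In the first, $\Phi$ is affine in $y$ and is non-negative at $y=0$ and at $y=s/2$. The values on the axes follow by substitution. ∎

The line $2y=s$ corresponds to the equal division of the remaining room in Section 4.

**Theorem 9** *Fix $\theta>0$, $\gamma\in(0,1]$, $R,\Delta\ge0$, $F\ge-\Delta/\theta$, and $\epsilon>0$. There is $\eta>0$ such that the following holds for all large $k$ and all $n\ge n_0(k)$. Every randomized algorithm making at most $n^{\eta k}$ queries has expected value at most $V(R,F,\Delta)+\epsilon$ on some instance that has depth at most $\Delta$ at horizon $\theta k$ and contains a $k$-set $O$ with $|r(O)-R|\le\epsilon$ and $|f(O)-F|\le\epsilon$. If $R=0$, the instance has $r=0$.*

**Proof.** Let $J(x)=(x-\theta)_+^3$. For a large constant $\Lambda$, put
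$$\Psi(x,y)=(\theta F+\Delta)\,\Phi\Bigl(\frac x\theta,\frac y\theta\Bigr)-\Delta\,\frac{x+y}\theta-\Lambda\bigl(J(x)+yJ'(x)\bigr).$$
Each of the three terms, taken with its sign, is a profile. By Lemma 8, $\Psi\ge-\Delta$ on $\{x+y\le\theta\}$ and $\Psi(0,1)=F$.

For $x=\theta\tau\le\theta$, the maximand in Lemma 7(b) equals the maximand in (1). For $x>\theta$, it exceeds its value at $x=\theta$ by at most $R(x-\theta)-\Lambda(x-\theta)^3$. This is at most $\epsilon/2$ when $\Lambda$ is large. Now apply Lemma 7 with $\epsilon/2$. ∎

Taking $R=\Delta=0$ and $F=1$ gives the converse of Corollary 6.

**Corollary 10** *Fix $\theta>0$ and $\epsilon>0$. No algorithm making polynomially many queries achieves ratio $4^{-4/3}\theta+\epsilon$ for all submodular functions that are non-negative on sets of size at most $\theta k$. In particular, the constant $4^{-4/3}$ in (8) is optimal.*

For $r=0$, $F>0$, and $\theta\le2$, the maximum in (1) occurs at $(1-\tau)^3=(\Delta+\theta F/4)/(\Delta+\theta F)$. Theorems 5 and 9 thus give the optimal guarantee in closed form:
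$$V(0,F,\Delta)=\frac{(\Delta+\theta F/4)^{4/3}}{(\Delta+\theta F)^{1/3}}-\Delta.\tag{9}$$
This equals $4^{-4/3}\theta F$ at $\Delta=0$, and it is asymptotic to $(\theta F)^2/(8\Delta)$ as $\Delta\to\infty$.

### 5.1 The horizon $3k$

We do not determine the optimal ratio beyond $2k$. At the horizon used in [5], we obtain the following bounds.

**Proposition 11** *For submodular functions that are non-negative on sets of size at most $3k$, the optimal ratio lies between $1/e$ and $1-3/(2e)<0.449$.*

**Proof.** The ratio $1/e$ comes from the analysis of [3]. Run random greedy for $k$ steps, and define $P_i$ and $G_i$ as before, with $O$ optimal. The proof of (4) now applies with $p=q=k$, so $P_i(k)\ge(1-1/k)^i\,\mathrm{OPT}$. The greedy choice gives $G_{i+1}\ge(1-1/k)G_i+P_i(k)/k$. Hence $G_k\ge(1-1/k)^{k-1}\mathrm{OPT}\ge\mathrm{OPT}/e$.

For the other bound, let $L(x)=\frac32(1-e^{-x})-\frac x2$ and $c=L(1)=1-3/(2e)$. Define
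$$\Psi(x,y)=\begin{cases}(1-y)L(x)+y(1-x/2),&x\le1,\\[2pt] (1-c)\,\Phi\bigl(\frac{x-1}2,\frac y2\bigr)+c\,\frac{3-x-y}2,&x\ge1.\end{cases}$$
For $x\le1$, we have $\Psi_y=1-x/2-L=L'$, $\Psi_{xx}=(1-y)L''\le0$, $\Psi_{xy}=L''\le0$, and $\Psi_{yy}=0$. At $x=1$, both formulas give $\Psi=c(1-y)+y/2$ and $\Psi_x=1/2-c-(1-c)y$.

Together with Lemma 8, this shows that $\Psi$ is a profile and is non-negative on $\{x+y\le3\}$. We have $\Psi(0,1)=1$, and $L$ is increasing on $[0,1]$. Lemma 7 with $R=\Delta=0$ completes the proof. ∎

## 6 Spectral regularizers without added constants

We now return to feature selection. The following consequence of Theorem 5 refers only to feasible sets.

**Theorem 12** *Let $k\ge4$, let $f$ be submodular with $f(\emptyset)=0$, and let $\Delta=-\min_{|S|\le k}f(S)$. Suppose that $R_Z^2$ has submodularity ratio at least $\gamma$, and that $a=\max_{|O|\le k}\{\gamma R_Z^2(O)+f(O)\}$ is positive. Run SRG with $h=k$ for every $t$, and let $\tilde S$ be the best set found. Then*
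$$\mathbb E\bigl[R_Z^2(\tilde S)+f(\tilde S)\bigr]\ge\Bigl(1-\frac1k\Bigr)\frac{a^2}{8(a+\Delta)}.$$

**Proof.** Put $\kappa=t(t-1)/(k(k-1))$. The number $v_{k-t}$ is the probability that a random $4$-subset of a $k$-set avoids $t$ given elements. Bonferroni's inequality gives $v_{k-t}\le1-4\tau+6\kappa$, so $B_0\ge\tau-2\kappa$ by Lemma 4. Similarly, $1-(1-\gamma/k)^t\ge\gamma\tau-\gamma^2\kappa/2\ge\gamma(\tau-2\kappa)$.

Since $f(O)+\Delta\ge0$, inequality (2) yields
$$\mathbb E\,g(S_t)\ge\tau a-2\kappa(a+\Delta)=\tau\Bigl(a-\frac{2(t-1)}{k-1}(a+\Delta)\Bigr).$$
For $t=\lceil(k-1)a/(4(a+\Delta))\rceil$, the right side is at least $\tau a/2$. This proves the claim. ∎

The empty set has value zero here, so the bound always improves on it. By (9), the constant $8$ is optimal for general submodular regularizers.

The two non-monotone regularizers shown to be submodular in [5] can now be used with their constants removed. Let $C_S$ be the correlation matrix of the features in $S$.

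**Smoothed differential entropy.** Let $f(S)=\nu\sum_i\log_2(\delta+\lambda_i(C_S))$, and let $\lambda$ be the least eigenvalue of any $C_S$ with $|S|\le k$. Theorem 12 applies with
$$\Delta\le\nu k\Bigl(\log_2\frac1{\delta+\lambda}\Bigr)_+ .$$
When $\lambda>0$, this includes the unsmoothed log-determinant, $\delta=0$.

**Spectral variance.** Let $f(S)=-\nu\sum_i(\lambda_i(C_S)-1)^2=-\nu\sum_{i\ne j\in S}C_{ij}^2$. Theorem 12 applies with
$$\Delta\le\nu\,k(k-1)\max_{i\ne j}C_{ij}^2 .$$

Our lower bounds concern regularizers given by a value oracle. They do not rule out better algorithms that use the matrix structure of these two functions.

## 7 Conclusions

We showed that the sign of a submodular function on infeasible sets affects how well it can be maximized over feasible ones. Up to horizon $2k$, the optimal ratio is proportional to the horizon, with constant $4^{-4/3}$. The same method gives the optimal guarantee for regularized selection over this range.

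The optimal ratio for longer horizons remains open. The case of an unbounded horizon is the classical problem of non-monotone submodular maximization under a cardinality constraint. We also do not know whether $4^{-4/3}$ is achievable over every matroid when the function is non-negative only on independent sets.
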